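\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\usepackage{hyperref}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\VV}{\Omega}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ww}{\mathfrak{w}}
\newcommand{\tw}{\widetilde{\mathfrak{w}}}
\DeclareMathOperator{\tr}{tr}
\providecommand{\norm}[1]{\lVert#1\rVert}
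\providecommand{\scalar}[1]{\left\langle#1\right\rangle}

\title[Beta distributions and independence of eigenvalues]{Characterization of beta distributions on symmetric cones by independence of eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X$ and $Y$ be independent random variables in the open unit interval of an irreducible symmetric cone of rank at least two, and let the law of $Y$ be rotation invariant. We find all such pairs for which the cone analogues of $U=1-XY$ and $V=(1-X)/U$ have independent \emph{eigenvalues}. No densities are assumed. Apart from scalar and constant solutions, one of $X$, $Y$ must have the eigenvalues of a beta variable. It may be either of the two, and the other then follows, up to rotation, a beta law weighted by a positive spherical function. As a consequence, when both laws are invariant and neither variable is scalar, independence of $U$ and $V$ themselves characterizes beta laws for arbitrary measurable multiplication algorithms.
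\end{abstract}
\maketitle

\section{Introduction}
In this paper we ask what remains of the following theorem when the random variables are matrices and only their eigenvalues are observed: \emph{for independent non-degenerate $X$, $Y$ in $(0,1)$, independence of $1-XY$ and $(1-X)/(1-XY)$ is equivalent to $X$ being beta $(p_1+p_3,p_2)$ and $Y$ being beta $(p_3,p_1)$ for some $p_1,p_2,p_3>0$}. It is a form of the neutrality characterization of the Dirichlet law \cite{DR}. Versions with densities are in \cite{We,LM}, and the statement above is due to Seshadri and Weso\l{}owski \cite{SW}. For its place among Yang--Baxter maps and for related beta models we refer to \cite{SU,GSW}.

Ko\l{}odziejek \cite{Ko} carried the theorem over to symmetric cones. For real symmetric $r\times r$ matrices $0<X,Y<I$ his variables are
\begin{align*}
U=I-w(X)\cdot Y\cdot w(X)^\top,\qquad V=\widetilde w(U)^{-1}\cdot(I-X)\cdot(\widetilde w(U)^\top)^{-1},
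\end{align*}
where $w$ and $\widetilde w$ are multiplication algorithms, that is, $w(\xx)\cdot w(\xx)^\top=\xx$ and likewise for $\widetilde w$. He assumes continuous positive densities and regular algorithms. The characterized laws then depend on the algorithms: square roots give beta laws and Cholesky factors give beta-Riesz laws. If $X$ and $Y$ are orthogonally invariant, only beta laws occur \cite[Theorem 8]{Ko}.

The algorithms, however, only serve to fix eigenvectors. The eigenvalues of $V$ are the roots $\theta$ of $\det(I-X-\theta U)=0$, whatever $\widetilde w$ is. When $Y$ is orthogonally invariant, the joint law of the two spectra does not depend on $w$ either. So there is a version of the problem which involves no choices: \emph{when are the eigenvalues of $U$ independent of the eigenvalues of $V$?} This is a condition on $2r$ real variables in place of $r(r+1)$, and it gives no pointwise functional equation for densities.

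We answer this question completely for invariant $Y$ (Theorem \ref{main}). For real matrices the essential part of the answer is as follows. \emph{Let $r\geq2$, let $X$ and $Y$ be independent with $0<X,Y<I$, let $Y$ be orthogonally invariant, and suppose that neither is almost surely a multiple of $I$. The spectra of $U$ and $V$ are independent if and only if $Y$ and a uniformly rotated copy of $X$ have densities proportional, respectively, to}
\begin{align*}
(\det\yy)^{p-r-1}H(\yy^{-1}-I)\quad\mbox{\emph{and}}\quad(\det\xx)^{p-(r+1)/2}F(I-\xx),
\end{align*}
\emph{where $F$ and $H$ are positive spherical functions of the cone, at least one of which is a power of the determinant.}

Thus there are two families of solutions, with $r+2$ parameters each, and they meet in the three-parameter family of beta pairs. For a simple instance, start from a beta pair. The spectra stay independent if the density of $X$ is multiplied by $\tr(I-\xx)$. They also stay independent if instead the density of $Y$ is multiplied by $\tr(\yy^{-1}-I)$, provided that the product is integrable. They become dependent if both changes are made. The first family consists of the rotational averages of the laws in \cite[Theorem 6(3)]{Ko}. The second has no counterpart there.

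We prove the converse under a still weaker hypothesis. Unless $\det V$ and $\det(I-V)$ are both constant, it suffices that each spectrum be independent of the two determinants $\det(\cdot)$, $\det(I-\cdot)$ of the other variable (Theorem \ref{weak}). We also obtain \cite[Theorem 8]{Ko} with no densities and no regularity of the algorithms, for invariant non-scalar variables (Theorem \ref{whole}). The removal of densities was left open in \cite{Ko}, and this settles the invariant case.

The other matrix beta characterizations known to us \cite{HR,BW08} use densities and conditions on more than the eigenvalues. Densities are also needed in the recent matrix results of Matsumoto--Yor type \cite{LPW}. The classical density-free result is the Lukacs--Olkin--Rubin theorem \cite{OR,CL}, which assumes invariance as we do, but concerns independence of whole matrices. Independence of determinants was considered in a Lukacs-type problem for a class of $2\times2$ matrices in \cite{BL}. We have not found the present question in the literature.

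The proof starts by weighting the laws with powers of determinants, which is a cone version of the moment method for scalar neutrality (see \cite{BW07}). This gives a functional equation for the spherical moments of $Y$. Its solutions split into a scalar and a non-scalar case, much as in \cite{CL}. In the non-scalar case both laws turn out to solve invariant differential equations, which produces the densities. A second order expansion then shows that $F$ and $H$ cannot both be non-trivial. We do not treat non-invariant $Y$, or laws charging the boundary of the interval.

Section 2 collects facts on spherical functions and Section 3 introduces the two families of distributions. The characterization is proved in Section 4. Section 5 deals with independence of $U$ and $V$ themselves.

\section{Preliminaries}
Our reference for symmetric cones is \cite{FK}. Throughout, $\VV$ is an irreducible symmetric cone of rank $r\geq2$ with Peirce constant $d$. Its Jordan algebra $\En$ has unit $\ee$, scalar product $\scalar{\xx,\yy}=\tr(\xx\yy)$, multiplication operators $\LL(\xx)$ and quadratic representation $\PP(\xx)$. We put
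\begin{align*}
\nu=\dim\VV/r=1+(r-1)d/2,\qquad\DD=\{\xx\in\VV\colon\ee-\xx\in\VV\}.
\end{align*}
Let $G$ be the identity component of the automorphism group of $\VV$, let $K$ be the stabilizer of $\ee$ in $G$, and let $\mathrm{d}k$ be the Haar probability on $K$. For functions and laws, \emph{invariant} means $K$-invariant. Multiples of $\ee$ are called \emph{scalar}. We write $\xx\leq\yy$ if $\yy-\xx\in\bar\VV$, and we fix a Jordan frame $\cb_1,\ldots,\cb_r$.

The spectrum $\sigma(\xx)=(x_1\geq\ldots\geq x_r)$ determines the $K$-orbit of $\xx$. For $\xx\in\DD$ we set
\begin{align*}
\delta(\xx)=(\det\xx,\det(\ee-\xx)),\qquad\hat\xx=\xx(\ee-\xx)^{-1}.
\end{align*}
An element $g\in G$ has Jacobian $(\det g\ee)^\nu$, and $\det(g\xx)=\det(g\ee)\det\xx$. Hence, for $\yy\in\VV$, the spectrum of $g^{-1}\xx$ is the same for all $g\in G$ with $g\ee=\yy$. We call it the spectrum of $\xx$ \emph{relative to} $\yy$. It is unchanged when one element of $G$ is applied to both $\xx$ and $\yy$. A \emph{multiplication algorithm} is a Borel map $\ww\colon\VV\to G$ with $\ww(\xx)\ee=\xx$. The basic one is $\ww_1(\xx)=\PP(\xx^{1/2})$, and any other has the form $\ww_1(\xx)k_\xx$ with $k_\xx\in K$.

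Let $\Delta_1(\xx)=\scalar{\xx,\cb_1},\Delta_2,\ldots,\Delta_r=\det$ be the principal minors, and for $s\in\RR^r$ let $\Delta_s=\Delta_1^{s_1-s_2}\cdots\Delta_r^{s_r}$. The \emph{spherical function} $\phi_s(\xx)=\int_K\Delta_s(k\xx)\dd k$ is positive, analytic and homogeneous on $\VV$. A number added to $s$ is added to each coordinate, so that $\phi_{s+\alpha}=\det^\alpha\phi_s$. We have
\begin{align}\label{prod}
\int_K\phi_s(gk\xx)\dd k=\phi_s(g\ee)\phi_s(\xx),\quad g\in G,\ \xx\in\VV,
\end{align}
and, by \cite[Section VII.1]{FK},
\begin{align}\label{cayley}
\det(\partial)\phi_s=\prod_{j=1}^r\left(s_j+(r-j)\tfrac d2\right)\phi_{s-1}.
\end{align}
The operators $M_\alpha=\det^{\alpha+1}\circ\det(\partial)\circ\det^{-\alpha}$, taken for any $r$ distinct values of $\alpha$, generate the algebra of $G$-invariant differential operators on $\VV$ \cite[Section XIV.1]{FK}. Each $\phi_s$ is a joint eigenfunction of this algebra. The converse that we need is a special case of the description of positive joint eigenfunctions by Furstenberg \cite{Fu} and Karpelevi\v{c} \cite{Ka}.

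\begin{theorem}\label{furst}
A non-zero, non-negative, invariant joint eigenfunction of the $G$-invariant differential operators on $\VV$ is a positive multiple of $\phi_s$ for some $s\in\RR^r$.
\end{theorem}

The letters $\lambda$, $\mu$ denote partitions with at most $r$ parts. The functions $\phi_\lambda$ are homogeneous polynomials of degree $|\lambda|$. They form a basis of the invariant polynomials, so their expectations determine an invariant law on $\DD$. For them \eqref{prod} holds for all $\xx\in\En$, and $x_r^{|\lambda|}\leq\phi_\lambda(\xx)\leq x_1^{|\lambda|}$ on $\VV$. Let $(\zeta)_\lambda=\prod_j(\zeta-(j-1)d/2)_{\lambda_j}$, a product of rising factorials. There are constants $\varpi_\lambda>0$ such that
\begin{align}\label{series}
\det(\ee-\xx)^{-\zeta}=\sum_\lambda\varpi_\lambda(\zeta)_\lambda\phi_\lambda(\xx),
\end{align}
locally uniformly on the set of $\xx$ with spectrum in $(-1,1)$ \cite[Section XII.1]{FK}. Define the numbers $\binom\lambda\mu$ and $\pi_{\mu\lambda}$ by
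\begin{align}\label{binom}
\phi_\lambda(\ee-\xx)=\sum_\mu(-1)^{|\mu|}\binom\lambda\mu\phi_\mu(\xx),\qquad\phi_{(1)}\phi_\mu=\sum_{|\lambda|=|\mu|+1}\pi_{\mu\lambda}\phi_\lambda.
\end{align}
The top degree part of the first sum is $(-1)^{|\lambda|}\phi_\lambda$. Scalar $\xx$ give $\sum_{|\mu|=j}\binom\lambda\mu=\binom{|\lambda|}j$ and $\sum_\lambda\pi_{\mu\lambda}=1$. The derivative of $\phi_\lambda$ in the direction $\ee$ is $\partial_\ee\phi_\lambda=\sum_{|\mu|=|\lambda|-1}\binom\lambda\mu\phi_\mu$.

\begin{lemma}\label{ray}
If $F=\phi_s$ satisfies $F(\ee+\theta\cb_1)=1$ for all $\theta$ near $0$, then $F\equiv1$.
\end{lemma}
\begin{proof}
Otherwise $F(\ee+\hb)=1+F_n(\hb)+O(\norm\hb^{n+1})$, where $F_n\neq0$ is an invariant homogeneous polynomial of degree $n\geq1$ with $F_n(\cb_1)=0$.

An invariant homogeneous polynomial $Q$ of degree $j$ defines a $G$-invariant operator by $D_Qf(g\ee)=Q(\partial_\hb)f(g(\ee+\hb))|_{\hb=0}$. All its terms have order $j$, and at $\ee$ it coincides with $Q(\partial)$. If $0<j<n$, its eigenvalue on $F$ is $Q(\partial)F(\ee)=0$. The lowest order term of the equation $D_QF=0$ at $\ee$ then reads $Q(\partial)F_n=0$. Moreover, $\phi_{(n)}(\partial)F_n=n!\,F_n(\cb_1)=0$.

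For $\zeta=d/2$ only one-part partitions contribute to \eqref{series}. Raising that series to the power $-2/d$, we see that $\phi_{(1)},\phi_{(2)},\ldots$ generate the algebra of invariant polynomials. So $F_n$ is a polynomial without constant term in $\phi_{(1)},\ldots,\phi_{(n)}$. Hence $F_n(\partial)F_n=0$, which forces $F_n=0$, a contradiction.
\end{proof}

\section{Probability distributions}
For $p,q>\nu-1$, the beta law $\BB(p,q)$ has density proportional to $(\det\xx)^{p-\nu}\det(\ee-\xx)^{q-\nu}$ on $\DD$. The expectation of $\phi_\lambda$ under it is $(p)_\lambda/(p+q)_\lambda$ \cite[Section VII.1]{FK}.

We define the \emph{spherical beta laws} of the first and second kind on $\DD$ by
\begin{align*}
\Sp_1(p,s)(\mathrm{d}\xx)&\propto(\det\xx)^{p-\nu}\phi_{s-\nu}(\ee-\xx)\dd\xx,\\
\Sp_2(p,t)(\mathrm{d}\yy)&\propto(\det\yy)^{p-2\nu}\phi_{t-\nu}(\yy^{-1}-\ee)\dd\yy,
\end{align*}
for all $p\in\RR$ and $s,t\in\RR^r$ for which these measures are finite. We have $Y\sim\Sp_2(p,t)$ exactly when $Y^{-1}-\ee$ has density proportional to $\phi_{t-\nu}(\zz)\det(\ee+\zz)^{-p}$ on $\VV$. By the gamma and beta integrals of \cite[Section VII.1]{FK}, the ranges of the parameters are, respectively,
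\begin{align*}
p>\nu-1,\quad s_j>(j-1)\tfrac d2,\qquad\mbox{and}\qquad(j-1)\tfrac d2<t_j<p-(r-j)\tfrac d2,
\end{align*}
for $j=1,\ldots,r$. If the spherical factor is $\det^{q-\nu}$, the two laws reduce to $\BB(p,q)$ and $\BB(p-q,q)$.

These laws are $K$-averages of beta-Riesz laws of the first and second kind (see \cite{HLZ,DG}). For complex Hermitian matrices $\phi_s$ is given by the Gelfand--Naimark formula (see \cite{Fo}). If $X\sim\Sp_1(p,s)$ and the numbers $s_j-j$ are distinct, the eigenvalues $z_i$ of $\ee-X$ then have density proportional to
\begin{align*}
\prod_i(1-z_i)^{p-r}\prod_{i<j}(z_i-z_j)\,\det\big[z_i^{s_j-j}\big]_{i,j=1}^r.
\end{align*}
This includes the Jacobi Muttalib--Borodin ensembles \cite{FW}.

\section{Characterization by independence of spectra}
In this section $X$ and $Y$ are independent random variables in $\DD$, the law of $Y$ is invariant, and $\ww$, $\tw$ are multiplication algorithms. We put
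\begin{align*}
U=\ee-\ww(X)Y,\qquad V=\tw(U)^{-1}(\ee-X).
\end{align*}
It is convenient to use the variables
\begin{align*}
A=\ee-X=\tw(U)V,\quad B=\ww(X)Y=\ee-U,\quad C=\ww(X)(\ee-Y)=\tw(U)(\ee-V),
\end{align*}
which lie in $\VV$ and add up to $\ee$. Let $X^\natural=kX$, where $k$ is Haar distributed on $K$ and independent of $(X,Y)$. The law of $X^\natural$ carries the same information as that of $\sigma(X)$.

\begin{lemma}\label{reduce}
The law of $(A,B,C)$ does not depend on the algorithms. The law of $(\sigma(U),\sigma(V))$ does not depend on them either, and it is unchanged when $X$ is replaced by $X^\natural$.
\end{lemma}
\begin{proof}
By invariance, $(X,k_XY)$ has the law of $(X,Y)$, so we may take $\ww=\ww_1$. Next, $\sigma(V)$ is the spectrum of $A$ relative to $U$, which does not involve $\tw$. Finally, for $\ww=\ww_1$ both spectra are unchanged when $(X,Y)$ is replaced by $(kX,kY)$, and this pair has the law of $(X^\natural,Y)$.
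\end{proof}

In the proofs of this section we therefore assume that $X$ is invariant and that $\ww=\tw=\ww_1$. The direct result comes first.

\begin{theorem}\label{direct}
Let $X^\natural\sim\Sp_1(p,s)$ and $Y\sim\Sp_2(p,t)$. If one of the functions $F=\phi_{s-\nu}$, $H=\phi_{t-\nu}$ is a power of the determinant, then $\sigma(U)$ and $\sigma(V)$ are independent.
\end{theorem}
\begin{proof}
We first compute the density for arbitrary $F$, $H$ and $\tw$. The map $\yy\mapsto\ww(\xx)\yy$ has Jacobian $(\det\xx)^\nu$, we have $\det Y=\det B/\det X$, and $\sigma(Y^{-1}-\ee)$ is the spectrum of $C$ relative to $B$. The powers of $\det X$ cancel, and the density of $(A,B)$ is proportional to $F(A)(\det B)^{p-2\nu}H(\PP(B^{-1/2})C)$. Hence the density of $(U,V)$ on $\DD^2$ is proportional to
\begin{align}\label{fuv}
(\det\ub)^\nu\det(\ee-\ub)^{p-2\nu}\,F\big(\tw(\ub)\vb\big)\,H\big(\PP((\ee-\ub)^{-1/2})\tw(\ub)(\ee-\vb)\big).
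\end{align}
Now let $\tw=\ww_1$. The law of the spectra is unchanged if we average \eqref{fuv} over the $K$-orbit of $\vb$. This replaces the last two factors by
\begin{align}\label{J}
J(\ub,\vb)=\int_KF\big(\PP(\ub^{1/2})k\vb\big)H\big(\PP(\hat\ub^{1/2})k(\ee-\vb)\big)\dd k.
\end{align}
If $F$ or $H$ is a power of the determinant, that factor does not depend on $k$. Then \eqref{prod} gives $J(\ub,\vb)=F(\ub)H(\hat\ub)\cdot F(\vb)H(\ee-\vb)$.
\end{proof}

For the converse we will work under the hypothesis
\begin{align}\label{W}
\sigma(U)\mbox{ is independent of }\delta(V),\quad\mbox{and}\quad\sigma(V)\mbox{ is independent of }\delta(U).\tag{W}
\end{align}
For $a,b,c\geq0$ let $\Pb_{a,b,c}$ be the probability whose density with respect to the original one is proportional to
\begin{align}\label{tilt}\begin{split}
(\det A)^a(\det B)^b(\det C)^c&=\det(\ee-X)^a(\det X)^{b+c}\cdot(\det Y)^b\det(\ee-Y)^c\\
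&=(\det U)^{a+c}\det(\ee-U)^b\cdot(\det V)^a\det(\ee-V)^c.
\end{split}\end{align}
Under $\Pb_{a,b,c}$ the variables $X$ and $Y$ are still independent and invariant. With $m=b+c$, the law of $X$ depends only on $(a,m)$ and that of $Y$ only on $(b,c)$. We denote the corresponding expectations by $\Ex^X_{a,m}$ and $\Ex_{b,c}$, and we put
\begin{align*}
g_\lambda(b,c)=\Ex_{b,c}\,\phi_\lambda(Y),\qquad\tilde g_\lambda(b,c)=\Ex_{b,c}\,\phi_\lambda(\ee-Y).
\end{align*}
These functions take values in $(0,1]$. They are continuous for $b,c\geq0$ and smooth for $b,c>0$.

\begin{lemma}\label{tiltlem}
Assume \eqref{W}. Then for each $\lambda$
\begin{align}\label{T1}
\Ex^X_{a,b+c}\,\phi_\lambda(X)\cdot g_\lambda(b,c)\quad\mbox{depends only on }(b,a+c),
\end{align}
and there are smooth positive functions $\gamma_\lambda,\rho_\lambda,\tilde\gamma_\lambda,\tilde\rho_\lambda$ on $(0,\infty)$ such that
\begin{align}\label{PP}
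g_\lambda(b,c)=\gamma_\lambda(b)\rho_\lambda(b+c),\qquad\tilde g_\lambda(b,c)=\tilde\gamma_\lambda(c)\tilde\rho_\lambda(b+c),\qquad b,c>0.
\end{align}
\end{lemma}
\begin{proof}
By \eqref{W} and the second line of \eqref{tilt}, the law of $\sigma(U)$ under $\Pb_{a,b,c}$ depends only on $(b,a+c)$, and that of $\sigma(V)$ only on $(a,c)$. By \eqref{prod}, the product in \eqref{T1} is the expectation of $\phi_\lambda(B)=\phi_\lambda(\ee-U)$. This proves \eqref{T1}.

Fix $a+b+c=N$. Then \eqref{T1} shows that on the triangle $0<b<m<N$ the function $\log g_\lambda$ is a sum of a function of $b$ and a function of $m$. As $N$ is arbitrary, its mixed derivative in the coordinates $(b,m)$ vanishes everywhere. This gives the first formula in \eqref{PP}.

Next, $\sigma(V^{-1}-\ee)$ is the spectrum of $C$ relative to $A$, that is, the spectrum of $\PP(\hat X^{1/2})(\ee-Y)$. So $\Ex^X_{a,b+c}\,\phi_\lambda(\hat X)\cdot\tilde g_\lambda(b,c)$ depends only on $(a,c)$. For $a=|\lambda|$ the first factor is finite, since $\phi_\lambda(\hat\xx)\leq\det(\ee-\xx)^{-|\lambda|}$. The second formula follows.
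\end{proof}

We now solve \eqref{PP}, which is a condition on the law of $Y$ alone. By \eqref{binom},
\begin{align}\label{B}
\tilde g_\lambda-(-1)^{|\lambda|}g_\lambda=\sum_{|\mu|<|\lambda|}(-1)^{|\mu|}\binom\lambda\mu g_\mu.
\end{align}

\begin{lemma}\label{pex}
Let $Y$ be an invariant random variable in $\DD$.
\begin{enumerate}[(i)]
\item There is $\varepsilon>0$ such that $\Pb_{0,b,c}(\varepsilon\ee\leq Y\leq(1-\varepsilon)\ee)\to1$ as $b,c\to\infty$ with $1/2\leq b/c\leq2$.
\item Assume \eqref{PP}. Suppose that, for each fixed $m=b+c$, the expression \eqref{B} is a polynomial in $b$ of degree less than $j$. Then the $j$-th derivatives $\gamma_\lambda^{(j)}$ and $\tilde\gamma_\lambda^{(j)}$ are constants, and
\begin{align}\label{der}
(-1)^j\tilde\gamma_\lambda^{(j)}\tilde\rho_\lambda=(-1)^{|\lambda|}\gamma_\lambda^{(j)}\rho_\lambda.
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
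(i) Let $W=\det Y\det(\ee-Y)$. The weight $(\det Y)^b\det(\ee-Y)^c$ lies between $W^m$ and $W^{m/3}$. Choose $w>0$ with $\Pb(W>w)>0$, and then $\varepsilon<w^3$. We get $\Pb_{0,b,c}(W<\varepsilon)\leq\varepsilon^{m/3}w^{-m}/\Pb(W>w)\to0$. On $\{W\geq\varepsilon\}$ all eigenvalues of $Y$ lie in $[\varepsilon,1-\varepsilon]$.

(ii) By (i), for large $b$ and $b\leq b'\leq2b$,
\begin{align*}
\gamma_\lambda(b')/\gamma_\lambda(b)=g_\lambda(b',3b-b')/g_\lambda(b,2b)\leq2\varepsilon^{-|\lambda|}.
\end{align*}
So $\gamma_\lambda$ grows at most polynomially, and so does $\tilde\gamma_\lambda$. Differentiating \eqref{B} $j$ times along a line $b+c=m$, we get \eqref{der} with the arguments $c$, $b+c$, $b$, $b+c$. If one of the two derivatives has a zero, both vanish identically. Otherwise $\log|\gamma_\lambda^{(j)}(b)|-\log|\tilde\gamma_\lambda^{(j)}(c)|$ is a function of $b+c$. The two derivatives are then multiples of $\exp(\tau b)$ and $\exp(-\tau c)$ for some real $\tau$, and the growth bound forces $\tau=0$.
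\end{proof}

\begin{theorem}[Solution of the moment equation]\label{moment}
Let $Y$ be an invariant random variable in $\DD$ which satisfies \eqref{PP}. Assume that $g_{(1)}$ is not a function of $b+c$ alone. Then one of the following holds:
\begin{enumerate}[(i)]
\item $Y=y\ee$, where the real random variable $y$ has support $[0,1]$;
\item $Y\sim\Sp_2(p,t)$ for some $p$, $t$, and each $\rho_\lambda(m)$ is proportional to $1/(m+p)_\lambda$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $g_{(1)}+\tilde g_{(1)}=1$, and $\gamma_{(1)}$ is not constant. By Lemma \ref{pex}(ii) with $j=1$, we can normalize so that $\gamma_{(1)}=b+p_0$, $\tilde\gamma_{(1)}=c+q_0$ and $\tilde\rho_{(1)}=\rho_{(1)}$. Here $p_0,q_0\geq0$ by positivity. Put
\begin{align*}
\xi=b+p_0,\qquad\eta=c+q_0,\qquad\zeta=\xi+\eta=m+p,\qquad p=p_0+q_0,
\end{align*}
so that $g_{(1)}=\xi/\zeta$. In this proof we regard $\gamma_\lambda$ and $\tilde\gamma_\lambda$ as functions of $\xi$ and $\eta$, and $\rho_\lambda$, $\tilde\rho_\lambda$ as functions of $\zeta$. Any beta law satisfies the hypotheses, with $\gamma_\lambda=(\xi)_\lambda$, $\tilde\gamma_\lambda=(\eta)_\lambda$ and $\rho_\lambda=\tilde\rho_\lambda=1/(\zeta)_\lambda$. We will use this for comparison.

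\emph{Step 1. After normalization, $\gamma_\lambda$ and $\tilde\gamma_\lambda$ are monic polynomials of degree $n=|\lambda|$, and $\rho_\lambda=\tilde\rho_\lambda$ is a rational function with $\zeta^n\rho_\lambda(\zeta)\to1$ at infinity.}

We use induction on $n\geq2$. By \eqref{B} and Lemma \ref{pex}(ii) with $j=n$, the functions $\gamma_\lambda$, $\tilde\gamma_\lambda$ are polynomials of degree at most $n$. We show that $\gamma_\lambda$ has degree exactly $n$.

Let $n=2$ and $\chi=\phi_{(1)}-\phi_\lambda$. By \eqref{binom}, $\chi(\ee-\yy)=\chi(\yy)$, so $\Ex_{b,c}\chi(Y)\leq\min(\xi,\eta)/\zeta$. Also $\Delta_\lambda(\yy)\leq y_1\Delta_1(\yy)$, because $\Delta_2(\yy)\leq\scalar{\yy,\cb_1}\scalar{\yy,\cb_2}$. Hence $\chi(\yy)\geq y_r(1-y_1)$. If $\gamma_\lambda$ had degree at most one, $\Ex_{b,c}\chi(Y)$ would be affine in $b$ for fixed $m$. Being $O(1/m)$ at $b=1$ and at $c=1$, it would be $O(1/m)$ at $b=c$. This contradicts Lemma \ref{pex}(i).

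Let $n\geq3$. Fix $\theta\in(0,1)$ and let $\xi=\theta\zeta\to\infty$. Then $g_\mu\to\theta^{|\mu|}$ for $|\mu|\leq2$, which means that
\begin{align}\label{conc}
\Ex_{b,c}\norm{Y-\theta\ee}^2\to0.
\end{align}
Thus $g_\lambda\to\theta^n$. Taking $\theta=2/3$ and $\theta=1/3$, we get $\gamma_\lambda(2\xi)/\gamma_\lambda(\xi)\to2^n$, so the degree is $n$.

By \eqref{der}, $\tilde\gamma_\lambda$ has degree $n$ as well, and $\tilde\rho_\lambda=\rho_\lambda$ once both polynomials are made monic. Let $\alpha_\lambda$ and $\tilde\alpha_\lambda$ be their coefficients of degree $n-1$. For fixed $\zeta$, the coefficient of $\xi^{n-1}$ in \eqref{B} gives
\begin{align}\label{R}
(n\zeta+\alpha_\lambda+\tilde\alpha_\lambda)\rho_\lambda(\zeta)=\sum_{|\mu|=n-1}\binom\lambda\mu\rho_\mu(\zeta).
\end{align}
Since the coefficients on the right add up to $n$, the induction is complete.

\emph{Step 2. For every $\mu$,}
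\begin{align}\label{H}
\sum_\lambda\pi_{\mu\lambda}\gamma_\lambda(\xi)=\left(\xi+\frac{|\mu|}r\right)\gamma_\mu(\xi),
\end{align}
\emph{and the same identity holds for $\tilde\gamma$.}

By the definition of the weights,
\begin{align*}
\Ex_{b,c}[\phi_\mu(Y)\det(\ee-Y)]=g_\mu(b,c+1)\,\Ex_{b,c}\det(\ee-Y).
\end{align*}
Fix $b$, let $c\to\infty$, and put $n=|\mu|$. By Step 1, an invariant homogeneous polynomial of degree $j$ has expectation $O(\zeta^{-j})$. Moreover, $\det(\ee-\yy)=1-r\phi_{(1)}(\yy)$ up to terms of higher degree. So, up to $O(\zeta^{-n-2})$, the two sides equal
\begin{align*}
g_\mu-r\zeta^{-n-1}\sum_\lambda\pi_{\mu\lambda}\gamma_\lambda(\xi)\qquad\mbox{and}\qquad g_\mu\,(1-n/\zeta)(1-r\xi/\zeta).
\end{align*}
This proves \eqref{H}. For $\tilde\gamma$, interchange $Y$ and $\ee-Y$.

\emph{Step 3. Either (i) holds, or $\alpha_\mu$, $\tilde\alpha_\mu$ and $\rho_\mu$ have their beta values for $|\mu|=2$.}

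In this step $\mu$ ranges over $(2)$ and $(1,1)$, and $|\lambda|=3$. For $\mu$, equation \eqref{B} reads $\rho_\mu(\zeta)(\tilde\gamma_\mu(\eta)-\gamma_\mu(\xi))=(\eta-\xi)/\zeta$. Taking $\xi=\eta$ shows that $\tilde\gamma_\mu=\gamma_\mu$. Therefore
\begin{align*}
\gamma_\mu(\xi)=\xi^2+\kappa_\mu\xi+\ell_\mu,\qquad\rho_\mu=\frac1{\zeta(\zeta+\kappa_\mu)},\qquad g_\mu-g_{(1)}=\frac{\ell_\mu-\xi\eta}{\zeta(\zeta+\kappa_\mu)}
\end{align*}
for some constants $\kappa_\mu$, $\ell_\mu$.

For a pair of numbers $f=(f_\mu)$ write $\bar f=\sum_\mu\pi_{(1)\mu}f_\mu$ and $[f]_\lambda=\frac13\sum_\mu\binom\lambda\mu f_\mu$. Both are averages with weights adding up to one. The identity $\partial_\ee(\phi_{(1)}\phi_\mu)=\phi_\mu+2\phi_{(1)}^2$ yields
\begin{align}\label{updown}
\sum_\lambda\pi_{\mu\lambda}[f]_\lambda=\tfrac13f_\mu\qquad\mbox{whenever }\bar f=0.
\end{align}
Formula \eqref{H} for the partition $(1)$ says that $\bar\kappa=1/r$ and $\bar\ell=0$. The beta values of $\kappa$ are $(1,-d/2)$. Put $\kappa^0=(1-1/r,-d/2-1/r)$. This is a non-zero pair with $\overline{\kappa^0}=0$, so
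\begin{align*}
\kappa_\mu=1/r+\tau\kappa^0_\mu\qquad\mbox{for some }\tau\in\RR,
\end{align*}
and $\tau=1$ for beta laws.

For $\lambda$, equation \eqref{B} becomes
\begin{align*}
\rho_\lambda(\zeta)\big(\gamma_\lambda(\xi)+\tilde\gamma_\lambda(\eta)\big)=1+3\left[\frac{\ell-\xi\eta}{\zeta(\zeta+\kappa)}\right]_\lambda.
\end{align*}
The right side is symmetric in $\xi$, $\eta$, so $\gamma_\lambda-\tilde\gamma_\lambda$ is constant. Let $\beta_\lambda$ be the coefficient of degree one in $\gamma_\lambda$, and let $\omega_\lambda=\gamma_\lambda(0)+\tilde\gamma_\lambda(0)$. Then
\begin{align*}
\gamma_\lambda(\xi)+\tilde\gamma_\lambda(\eta)=\zeta^3+\alpha_\lambda\zeta^2+\beta_\lambda\zeta+\omega_\lambda-\xi\eta(3\zeta+2\alpha_\lambda).
\end{align*}
We compare the terms with and without $\xi\eta$ and eliminate $\rho_\lambda$. With $z=1/\zeta$ this gives
\begin{align}\label{three}
(1+\alpha_\lambda z+\beta_\lambda z^2+\omega_\lambda z^3)\left[\frac1{1+\kappa z}\right]_\lambda=\left(1+\tfrac23\alpha_\lambda z\right)\left(1+3z^2\left[\frac\ell{1+\kappa z}\right]_\lambda\right).
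\end{align}
The coefficients of $z$ and $z^2$ show that
\begin{align*}
\alpha_\lambda=3[\kappa]_\lambda,\qquad\beta_\lambda=3[\kappa]_\lambda^2-[\kappa^2]_\lambda+3[\ell]_\lambda.
\end{align*}
Now take $\mu=(2)$ in \eqref{H}. The coefficient of $\xi$ gives $\sum_\lambda\pi_{\mu\lambda}\beta_\lambda=\ell_\mu+2\kappa_\mu/r$. By \eqref{updown} this is
\begin{align*}
\frac2{r^2}+\frac4{3r}\kappa^0_\mu\tau+c_\VV\tau^2+\ell_\mu=\ell_\mu+\frac2{r^2}+\frac2r\kappa^0_\mu\tau,
\end{align*}
where $c_\VV=\sum_\lambda\pi_{\mu\lambda}(3[\kappa^0]_\lambda^2-[(\kappa^0)^2]_\lambda)$ depends only on the cone. Beta laws satisfy this equation with $\tau=1$, so $c_\VV=2\kappa^0_{(2)}/(3r)\neq0$. Consequently $\tau^2=\tau$.

If $\tau=1$, we are in the second case of the claim. Let $\tau=0$. Then $\kappa_\mu=1/r$ for both $\mu$, and \eqref{three} gives $\omega_\lambda=6[\ell]_\lambda/r$. By \eqref{updown}, $\sum_\lambda\pi_{\mu\lambda}\omega_\lambda=2\ell_\mu/r$. On the other hand, the constant terms of \eqref{H} for $\gamma$ and $\tilde\gamma$ show that this sum is $4\ell_\mu/r$. Hence $\ell=0$ and $g_{(2)}=g_{(1,1)}$. But $\Delta_2(\yy)\leq\scalar{\yy,\cb_1}\scalar{\yy,\cb_2}$ implies
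\begin{align*}
\phi_{(2)}(\yy)-\phi_{(1,1)}(\yy)\geq\frac12\int_K\scalar{k\yy,\cb_1-\cb_2}^2\dd k,
\end{align*}
and the right side is positive unless $\yy$ is scalar. So $Y=y\ee$. By \eqref{conc}, every $\theta\in(0,1)$ is in the support of $y$, and (i) holds.

\emph{Step 4. If $\tau=1$, then $\rho_\lambda=1/(\zeta)_\lambda$ for all $\lambda$.}

Write $\rho_\lambda=\zeta^{-n}(1+\varrho_\lambda/\zeta+\ldots)$, where $n=|\lambda|$. We show by induction that $\alpha_\lambda$, $\tilde\alpha_\lambda$ and $\rho_\lambda$ have their beta values. This is known for $n\leq2$. Let $n\geq3$ and put $\xi=\theta\zeta$ in \eqref{B}. The coefficient of $1/\zeta$ on the left is
\begin{align*}
\tilde\alpha_\lambda(1-\theta)^{n-1}+\alpha_\lambda(-\theta)^{n-1}+\varrho_\lambda\sum_{j=0}^{n-1}(1-\theta)^j(-\theta)^{n-1-j}.
\end{align*}
On the right it involves only $\alpha_\mu$ and $\varrho_\mu$ with $|\mu|<n$, so it is the same as for a beta law. For $n\geq3$ the three polynomials in $\theta$ above are linearly independent. Thus $\alpha_\lambda$ and $\tilde\alpha_\lambda$ have their beta values, and by \eqref{R} so does $\rho_\lambda$.

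\emph{Step 5. If $\tau=1$, then $Y\sim\Sp_2(p,t)$ for some $t$.}

Let $Z=Y^{-1}-\ee$. For $\xx\in\VV$ and large $b$, $c$ define
\begin{align*}
L_{b,c}(\xx)=\Ex_{b,c}\det\big(\ee-\PP(Y^{1/2})(\ee-\xx)\big)^{-\zeta}=\Ex_{b,c}\big[(\det Y)^{-\zeta}\det(\xx+Z)^{-\zeta}\big].
\end{align*}
Define $\tilde L_{b,c}$ in the same way with $\ee-Y$ in place of $Y$. When $\xx$ stays in a compact subset of $\VV$, so does $\ee-Y+\PP(Y^{1/2})\xx$. Hence both functions are analytic and may be differentiated under the expectation. By \eqref{series}, \eqref{prod} and Step 4, near $\ee$ we have
\begin{align}\label{L}
L_{b,c}(\xx)=\sum_\lambda\varpi_\lambda(\zeta)_\lambda g_\lambda(b,c)\phi_\lambda(\ee-\xx)=\sum_\lambda\varpi_\lambda\gamma_\lambda(\xi)\phi_\lambda(\ee-\xx).
\end{align}
So $L_{b,c}$ does not depend on $c$. Likewise, $\tilde L_{b,c}$ does not depend on $b$. The identity $\det(\xx^{-1}+Z^{-1})=\det(\xx+Z)/(\det\xx\det Z)$ gives $\tilde L_{b,c}(\xx^{-1})=(\det\xx)^\zeta L_{b,c}(\xx)$. Therefore the positive invariant function
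\begin{align*}
f(\xx)=(\det\xx)^\xi L_{b,c}(\xx)=(\det\xx)^{-\eta}\tilde L_{b,c}(\xx^{-1})
\end{align*}
depends neither on $b$ nor on $c$.

By \eqref{cayley}, applied to $\det(\xx+Z)^{-\zeta}$, the function $\det(\partial)L_{b,c}$ is a multiple of $L_{b+1,c}$. In other words, $f$ is an eigenfunction of $M_\xi$ for all large $\xi$. Since $f(\ee)=1$, Theorem \ref{furst} gives $f=\phi_{t-q_0}$ for some $t\in\RR^r$.

For large $b$, $c$ the law $\Sp_2(\zeta,t+c)$ exists. If $Y'$ has this law, then $Z'=Y'^{-1}-\ee$ has density proportional to $(\det\zz)^{\eta-\nu}f(\zz)\det(\ee+\zz)^{-\zeta}$. Hence
\begin{align*}
\Ex\big[(\det Y')^{-\zeta}\det(\xx+Z')^{-\zeta}\big]\propto\int_\VV(\det\zz)^{\eta-\nu}f(\zz)\det(\xx+\zz)^{-\zeta}\dd\zz\propto(\det\xx)^{-\xi}f(\xx),
\end{align*}
where we substituted $\PP(\xx^{1/2})\zz$ for $\zz$ and used \eqref{prod}. The left side equals $1$ at $\ee$, so it is $L_{b,c}(\xx)$. Comparing its expansion with \eqref{L}, we get $\Ex\phi_\lambda(Y')=g_\lambda(b,c)$ for all $\lambda$. Thus the weighted law of $Y$ is $\Sp_2(\zeta,t+c)$. Dividing by the weight $(\det\yy)^b\det(\ee-\yy)^c$, we obtain $Y\sim\Sp_2(p,t)$.
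\end{proof}

The next two lemmas determine the law of $X$ and show that the two spherical factors exclude each other.

\begin{lemma}\label{lawX}
Assume \eqref{W} and case (ii) of Theorem \ref{moment}. Then $X^\natural\sim\Sp_1(p,s)$ for some $s$, with the same $p$.
\end{lemma}
\begin{proof}
Fix $b,c>0$ with $m=b+c\geq r$ and $\zeta=m+p>\nu$. Comparing \eqref{T1} at $(a+1,b,c)$ and at $(a,b,c+1)$, we get
\begin{align*}
\prod_{j=1}^r\frac{\zeta+\lambda_j-(j-1)d/2}{\zeta-(j-1)d/2}\;\Ex^X_{a+1,m}\,\phi_\lambda(X)=\Ex^X_{a,m+1}\,\phi_\lambda(X).
\end{align*}
By \eqref{cayley}, the product of the numerators is the constant in $\det(\partial)\phi_{\lambda+\zeta+1-\nu}=\mathrm{const}\cdot\phi_{\lambda+\zeta-\nu}$. Let $\Lambda(\mathrm{d}\xx)=(\det\xx)^{\nu-p}\Pb(X\in\mathrm{d}\xx)$. It follows that there is a constant $C_a$, not depending on $\lambda$, such that
\begin{align}\label{dist}
\int_\DD(\det(\partial)\chi)(\xx)\det(\ee-\xx)^{a+1}\Lambda(\mathrm{d}\xx)=C_a\int_\DD\chi(\xx)\det(\ee-\xx)^a\Lambda(\mathrm{d}\xx)
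\end{align}
for $\chi=\det^{\zeta+1-\nu}Q$ with $Q=\phi_\lambda$. By linearity and averaging over $K$, this holds for every polynomial $Q$. Since $m\geq r$, both sides are continuous in $Q$ for the norm of $C^r(\bar\DD)$. Hence \eqref{dist} holds for all $\chi\in C_c^\infty(\DD)$.

Let $\check\Lambda$ be the image of $\Lambda$ under $\xx\mapsto\ee-\xx$. Then \eqref{dist} says that $M_{-a-1}\check\Lambda=C_a\check\Lambda$ in the sense of distributions on $\DD$, for every $a\geq0$. So $\check\Lambda$ is a joint eigendistribution of all $G$-invariant differential operators. One of them is the Laplace--Beltrami operator, which is elliptic, so $\check\Lambda$ has an analytic density. Another is the Euler operator, so this density is homogeneous. Each ray of $\VV$ meets $\DD$ in an interval, and the operators commute with dilations. Therefore the density extends to a non-negative invariant joint eigenfunction on $\VV$. By Theorem \ref{furst} it is a multiple of some $\phi_{s-\nu}$.
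\end{proof}

\begin{lemma}\label{either}
Let $X^\natural\sim\Sp_1(p,s)$ and $Y\sim\Sp_2(p,t)$. If $\sigma(U)$ is independent of $\delta(V)$, then $\phi_{s-\nu}$ or $\phi_{t-\nu}$ is a power of the determinant.
\end{lemma}
\begin{proof}
Write $\phi_{s-\nu}=\det^\alpha F$ and $\phi_{t-\nu}=\det^\beta H$, where now $F$ and $H$ are spherical functions homogeneous of degree zero. Define $J$ by \eqref{J} with these $F$ and $H$. For large $a$, let $\Lambda_a$ be the probability on $\DD$ with density proportional to $(\det\vb)^{a+\alpha}\det(\ee-\vb)^{a+\beta}$, and let $I_a(\ub)=\int J(\ub,\vb)\Lambda_a(\mathrm{d}\vb)$. Locally uniformly in $\ub$, the function $J$ is bounded by a multiple of a fixed negative power of $\det\vb\det(\ee-\vb)$. So $I_a$ is continuous for large $a$.

The conditional expectation of $(\det V\det(\ee-V))^a$ given $\sigma(U)$ is constant. By \eqref{fuv}, the ratio $I_a(\ub)/I_a(\ee/2)$ therefore does not depend on $a$. As $a\to\infty$, the measure $\Lambda_a$ concentrates at $\ee/2$, and $J(\ee/2,\ee/2)=1$. So this ratio equals $J(\ub,\ee/2)$, that is,
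\begin{align}\label{R0}
\int R(\ub,\vb)\Lambda_a(\mathrm{d}\vb)=0,\qquad R(\ub,\vb)=J(\ub,\vb)-J(\ub,\ee/2)J(\ee/2,\vb).
\end{align}
We have $J(\ub,\ee/2)J(\ee/2,\vb)=F(\ub)H(\hat\ub)F(\vb)H(\ee-\vb)$. By \eqref{prod}, $R$ is thus the covariance, with respect to $\mathrm{d}k$, of the two factors in \eqref{J}.

Take $\ub=u_1\cb_1+u_2(\ee-\cb_1)$ and $\vb=(\ee+\hb)/2$. Put
\begin{align*}
\varphi(\theta)=F(\theta\cb_1+\ee-\cb_1),\quad\psi(\theta)=H(\theta\cb_1+\ee-\cb_1),\quad\theta=\frac{u_1}{u_2},\quad\hat\theta=\frac{u_1(1-u_2)}{u_2(1-u_1)}.
\end{align*}
By invariance, $\PP(\ub^{1/2})\nabla F(\ub)$ is a combination of $\cb_1$ and $\ee-\cb_1$. By homogeneity, its trace is zero. So it equals $\theta\varphi'(\theta)\hb_0$, where $\hb_0=(r\cb_1-\ee)/(r-1)$. The same applies to $H$ at $\hat\ub$. The two factors in \eqref{J} are therefore
\begin{align*}
F(\ub)+\theta\varphi'(\theta)\scalar{\hb_0,k\hb}+O(\norm\hb^2)\quad\mbox{and}\quad H(\hat\ub)-\hat\theta\psi'(\hat\theta)\scalar{\hb_0,k\hb}+O(\norm\hb^2).
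\end{align*}
As $\scalar{\hb_0,k\hb}$ has mean zero,
\begin{align*}
R(\ub,\vb)=-\theta\hat\theta\,\varphi'(\theta)\psi'(\hat\theta)\int_K\scalar{\hb_0,k\hb}^2\dd k+O(\norm\hb^3).
\end{align*}
The integral is a non-zero, non-negative quadratic form in $\hb$. The function $\det\vb\det(\ee-\vb)=4^{-r}\det(\ee-\hb^2)$ has a unique maximum at $\hb=0$, and this maximum is non-degenerate. We multiply \eqref{R0} by $a$ and let $a\to\infty$. Laplace's method gives $\varphi'(\theta)\psi'(\hat\theta)=0$ for all $u_1,u_2\in(0,1)$. By analyticity, $\varphi$ or $\psi$ is constant. Lemma \ref{ray} gives $F\equiv1$ or $H\equiv1$.
\end{proof}

It remains to deal with the case excluded in Theorem \ref{moment}.

\begin{lemma}\label{degen}
Assume \eqref{W}. If $g_{(1)}$ is a function of $b+c$ alone, then $\delta(V)$ is almost surely constant.
\end{lemma}
\begin{proof}
Let $\varepsilon$ be as in Lemma \ref{pex}(i). For large $m$ we have $g_{(1)}(b,m-b)=g_{(1)}(m/2,m/2)\geq\varepsilon/2$. By Jensen's inequality $g_{(j)}\geq g_{(1)}^j$. So $\gamma_{(j)}(b)/\gamma_{(j)}(1)\leq(2/\varepsilon)^j$ for all $b$.

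Since $\phi_{(j)}(\yy)=\int_K\scalar{k\yy,\cb_1}^j\dd k$, the right side of \eqref{B} for $\lambda=(j)$ involves only $g_{(i)}$ with $i<j$. If these depend only on $m$, then $\gamma_{(j)}$ is affine by Lemma \ref{pex}(ii). Being bounded, it is constant. By induction all $g_{(j)}$ depend only on $m$, and by continuity this includes $c=0$. Hence $\scalar{Y,\cb_1}$ has the same law under $\Pb_{0,m,0}$ as under $\Pb_{0,m/2,m/2}$.

Let $(X',Y')$ be a limit in law of $(X,Y)$ under $\Pb_{0,m,0}$, along a sequence $m\to\infty$. Its components are independent and invariant, with compact supports $S,T\subset\bar\DD$. On $S$ and $T$ the determinant equals the essential supremum of $\det X$ and of $\det Y$, respectively, so $S,T\subset\VV$. By Lemma \ref{pex}(i), $\scalar{\yy,\cb_1}\leq1-\varepsilon$ on $T$. By invariance, $\yy\leq(1-\varepsilon)\ee$ on $T$. Thus $\ee-\PP(\xx^{1/2})\yy\geq\varepsilon\ee$ on $S\times T$, and the map defining $(U,V)$ is continuous near this set. Let $(U',V')$ be the image of $(X',Y')$.

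The weight defining $\Pb_{0,m,0}$ is a function of $\sigma(U)$. It changes neither the law of $\delta(V)$ nor its independence of $\sigma(U)$. In the limit, $\delta(V')$ has the law of $\delta(V)$ and is independent of $\sigma(U')$. So the image of $S\times T$ under $(\sigma(\ee-U'),\delta(V'))$, being the support of this pair, is a product set. It suffices to find one value of the first coordinate which determines the second.

Let $(x_i^*)$ and $(y_i^*)$ be the lexicographically largest spectra in $S$ and $T$. By invariance, $(x_i^*y_i^*)$ is a value of the first coordinate. Suppose that $(\xx,\yy)\in S\times T$ and that $\PP(\xx^{1/2})\yy$ has this spectrum. Choose a primitive idempotent $\cb$ with $\scalar{\PP(\xx^{1/2})\yy,\cb}=x_1^*y_1^*$. We have
\begin{align*}
\PP(\xx^{1/2})\yy\leq y_1^*\xx\leq x_1^*y_1^*\ee,
\end{align*}
and orthogonal elements of $\bar\VV$ have Jordan product zero. This gives first $\xx\cb=x_1^*\cb$ and then $\yy\cb=y_1^*\cb$. So $\xx$ and $\yy$ lie in $\RR\cb\oplus\En(\cb,0)$, where $\En(\cb,0)$ is the kernel of $\LL(\cb)$. By lexicographic maximality, their components in this subalgebra have eigenvalues at most $x_2^*$ and $y_2^*$, and we can repeat the argument there. In the end $\xx=\sum x_i^*\cb_i'$ and $\yy=\sum y_i^*\cb_i'$ for a common Jordan frame $(\cb_i')$. This determines $\delta(V')$.
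\end{proof}

We can now state the main results. They refer to the following four cases, in which the parameters are any for which the laws exist:
\begin{enumerate}
\item $X^\natural\sim\Sp_1(p,s)$ and $Y\sim\BB(p-q,q)$;
\item $X^\natural\sim\BB(p,q)$ and $Y\sim\Sp_2(p,t)$;
\item $X=x\ee$ and $Y=y\ee$, where $x$ and $y$ are real beta variables with parameters $(p_1+p_3,p_2)$ and $(p_3,p_1)$;
\item one of $X$, $Y$ is a constant multiple of $\ee$, and the other has a constant spectrum.
\end{enumerate}

\begin{theorem}[Characterization by determinants and eigenvalues]\label{weak}
Let $\VV$ be an irreducible symmetric cone of rank $r\geq2$, and let $\ww$, $\tw$ be Borel multiplication algorithms. Let $X$, $Y$ be independent random variables in $\DD$, with $Y$ invariant. If \eqref{W} holds and $\delta(V)$ is not almost surely constant, then one of the cases \textup{(1)}, \textup{(2)}, \textup{(3)} holds.
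\end{theorem}
\begin{proof}
By Lemmas \ref{tiltlem} and \ref{degen}, Theorem \ref{moment} applies to $Y$. In its case (ii), Lemmas \ref{lawX} and \ref{either} give (1) or (2).

In case (i) we have $Y=y\ee$, and so $\ee-V=\frac{1-y}y\hat B$. Put $T=(\det\hat B)^{-1/r}\hat B$ and $\omega=\det(\ee-V)^{1/r}$. Then $\ee-V=\omega T$, and hence
\begin{align*}
\det V=\det(\ee-\omega T).
\end{align*}
Here $\sigma(T)$ is a function of $\sigma(U)$, so it is independent of $(\omega,\det V)$. The eigenvalues of $\ee-V$ are $x_i(1-y)/(1-yx_i)$, where $(x_i)=\sigma(X)$. They are strictly decreasing in $y$, so $\omega$ has infinite support. The polynomials $\theta\mapsto\prod_i(1-\theta\tau_i)$, for $(\tau_i)$ in the support of $\sigma(T)$, therefore agree at infinitely many points. Thus $\sigma(T)$ is constant.

In particular, the ratio of the extreme eigenvalues of $T$,
\begin{align*}
\frac{x_1(1-yx_r)}{x_r(1-yx_1)},
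\end{align*}
is constant. If $x_1>x_r$, it is strictly increasing in $y$. Since $y$ is non-degenerate and independent of $X$, we conclude that $X=x\ee$. Now \eqref{W} says that $1-xy$ and $(1-x)/(1-xy)$ are independent. The variable $x$ is non-degenerate, for otherwise the second of them would be a non-constant function of the first. The univariate theorem of \cite{SW} gives (3).
\end{proof}

\begin{theorem}[Characterization by independence of spectra]\label{main}
Let $\VV$ be an irreducible symmetric cone of rank $r\geq2$, and let $\ww$, $\tw$ be Borel multiplication algorithms. Let $X$, $Y$ be independent random variables in $\DD$, with $Y$ invariant. Then $\sigma(U)$ and $\sigma(V)$ are independent if and only if one of the cases \textup{(1)--(4)} holds.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem \ref{direct} in cases (1) and (2), and from the univariate theorem in case (3). In case (4) both spectra are constant.

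Conversely, independence of the spectra implies \eqref{W}. By Theorem \ref{weak} we may assume that $\delta(V)$ is constant. Then
\begin{align*}
\det\hat X\det(\ee-Y)=\det(\ee-V)/\det V
\end{align*}
is constant, and by independence so are $\det\hat X$ and $\det(\ee-Y)$. Moreover, $\det U=\det(\ee-X)/\det V$ is a function of $X$. Let $\xx,\yy\in\DD$ belong to the supports of $X$ and $Y$. Since the supports are invariant, $\prod_i(1-x_iy_i)$ is unchanged when the $y_i$ are permuted. Exchanging $y_1$ and $y_r$ gives $(x_1-x_r)(y_1-y_r)=0$.

Hence one of $X$, $Y$ is almost surely scalar. It is constant, because $\det\hat X$ and $\det(\ee-Y)$ are. If $X=x\ee$ is constant, then $U=\ee-xY$ and $V=(1-x)U^{-1}$. If $Y=y\ee$ is constant, then $U=\ee-yX$ and $V=(\ee-X)(\ee-yX)^{-1}$. In both situations $\sigma(U)$, $\sigma(V)$ and the spectrum of the remaining variable determine one another. Independence makes them constant, which is (4).
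\end{proof}

\begin{remark}
The invariance of $Y$ cannot simply be omitted. Let $X=\sum\mathsf x_i\cb_i$ and $Y=\sum\mathsf y_i\cb_i$, where the pairs $(\mathsf x_i,\mathsf y_i)$ are independent and each is a beta pair as in the univariate theorem. For $\ww=\tw=\ww_1$ the variables $U$ and $V$ are independent, but none of the cases \textup{(1)--(4)} holds.
\end{remark}

\section{Independence of $U$ and $V$}
When $X$ is invariant as well, the eigenvectors of $U$ and $V$ detect both spherical factors, whatever the algorithms are. The next result is \cite[Theorem 8]{Ko} without the densities and without conditions A--D imposed there on the algorithms.

\begin{theorem}[Characterization of beta distribution]\label{whole}
Let $\VV$ be an irreducible symmetric cone of rank $r\geq2$, and let $\ww$, $\tw$ be Borel multiplication algorithms. Let $X$, $Y$ be independent invariant random variables in $\DD$, neither of which is almost surely scalar. Then $U$ and $V$ are independent if and only if
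\begin{align*}
X\sim\BB(p_1+p_3,p_2)\quad\mbox{and}\quad Y\sim\BB(p_3,p_1)
\end{align*}
for some $p_1,p_2,p_3>\nu-1$.
\end{theorem}
\begin{proof}
For beta laws, $F$ and $H$ in \eqref{fuv} are powers of the determinant, and the density factorizes.

Conversely, by Theorem \ref{main} we are in case (1) or (2), and \eqref{fuv} holds. Put $\Phi=F$ and $g_\ub=\tw(\ub)$ in case (1). Put $\Phi=H$ and $g_\ub=\PP((\ee-\ub)^{-1/2})\tw(\ub)$ in case (2). We have to show that $\Phi$ is a power of the determinant.

By independence, the functions $\Phi\circ g_\ub$, for $\ub$ outside a null set, are proportional to one another on $\DD$. By homogeneity they are proportional on $\VV$. Since $g_\ub\ee$ is $\ub$ or $\hat\ub$, we can choose two such points $\ub$, $\ub'$ for which the spectra of $g_\ub\ee$ and $g_{\ub'}\ee$ are not proportional. Then $g=g_\ub g_{\ub'}^{-1}$ is not a multiple of an element of $K$, so $g\ee$ is not scalar.

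Let $G_\Phi$ be the closed subgroup of all $g'\in G$ for which $\Phi\circ g'$ is proportional to $\Phi$. It contains $K$, the dilations and $g$. The Lie algebra of $G$ is $\mathfrak k\oplus\LL(\En)$, where $\mathfrak k$ is the Lie algebra of $K$. The connected compact group $gKg^{-1}\subset G_\Phi$ fixes only the multiples of $g\ee$, so its Lie algebra is not contained in $\mathfrak k$. This Lie algebra consists of operators of trace zero. Hence the Lie algebra of $G_\Phi$ contains $\LL(\hb)$ for some $\hb\neq0$ with $\tr\hb=0$. As $K$ acts irreducibly on the elements of trace zero, we get $G_\Phi=G$.

Thus $\Phi(\PP(\xx^{1/2})\yy)=\Phi(\xx)\Phi(\yy)$ on $\VV^2$. Restricted to the elements $\sum x_i\cb_i$, the function $\Phi$ is a positive, continuous, symmetric character of $(0,\infty)^r$. It is therefore a power of the determinant.
\end{proof}

\end{document}
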